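\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{How to project onto generalized extended second order cones,
and when a formula exists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
O.~P.~Ferreira and S.~Z.~N\'emeth [{\it How to project onto extended second
order cones}. J. Global Optim., 70(4):707--718, 2018] expressed the projection
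onto the cone $x_i\ge\|u\|$, $i=1,\dots,p$, through the root of a piecewise
linear equation. With Y.~Gao [arXiv:2102.02040] they later reduced the
projection onto a monotone variant to isotonic regression. We consider the
cones $x_i\ge\|A_iu\|$, where $A_1,\dots,A_p$ are arbitrary real matrices. We
determine exactly when the projection has a closed form in radicals, and we give
the formula whenever it exists. Equations of degree at most four always suffice.
Square roots suffice exactly for orthogonal products of weighted extended
second order cones and a polyhedral cone. When no $A_i$ has rank one, we list
all the cones which have a formula and project onto them exactly in
$O((p+q)\log 2p)$ operations in a suitable basis, where $q$ is the dimension
of~$u$.
\end{abstract}

\section{Introduction}

Many algorithms for conic optimization and complementarity project onto a cone
at every step, so it matters whether the projection can be written down. For
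the second order cone it can. N\'emeth and Zhang \cite{NZ15,NZ16} introduced
the extended second order cone
\[
L=\{(x,u)\in\R^p\times\R^q:\ x_i\ge\|u\|,\ i=1,\dots,p\}
\]
in their work on mixed complementarity problems and variational inequalities.
Ferreira and N\'emeth \cite[Theorem 2]{FN} found the projection of a point
$(z,w)$ onto $L$. Two of their three cases are explicit. The third depends on
the positive root of
\begin{equation}\label{eq:FN}
\lambda\|w\|=\ip{e}{[(\lambda+1)z-\|w\|e]^-},
\end{equation}
which they compute iteratively.

Several related cones have been treated since. The closest work is by Ferreira,
Gao and N\'emeth \cite{FGN}, who reduced the projection onto the cone
$x_1\ge\dots\ge x_p\ge\|u\|$ to isotonic regression. Lu and Chen \cite{LC}
studied ellipsoidal cones. Goldberg and Zagdoun \cite{GZ} projected onto a
capped rotated second order cone by means of a cubic equation, and
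Brice\~no-Arias and Vivar-Vargas \cite{BV} reduced the projection onto cones
generated by perspective functions to two scalar equations. These works leave
open where closed forms cease to exist.

We settle this question for all the cones
\[
L_A=\{(x,u)\in\R^p\times\R^q:\ x_i\ge\|A_iu\|,\ i=1,\dots,p\},
\]
with no assumption on the matrices $A_i$. The class contains $L$, the
ellipsoidal cones, and the images of $L$ under a positive diagonal scaling of
$x$ and an invertible linear change of $u$. Our main result,
Theorem~\ref{th:main}, gives a necessary and sufficient condition for the
projection to be expressible by radicals, a second one for square roots, and
formulas in both cases. For $A_i=I$ it yields the theorem of \cite{FN} with
\eqref{eq:FN} solved explicitly. It also gives a formula when $u$ is split into
any number of blocks and a separate bound on the norm of each block is added to
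$L$. On the other hand, no formula in radicals exists for the cone
\begin{equation}\label{eq:chain}
x_1\ge|u_1|,\qquad x_2\ge\|(u_1,u_2)\|,\qquad x_3\ge\|(u_1,u_2,u_3)\|.
\end{equation}

Some of the ingredients are known. Solving an equation such as \eqref{eq:FN} by
sorting is standard in isotonic regression \cite{RWD} and in projecting onto a
simplex \cite{Con}, and we claim no novelty for that step. The recursion in
Proposition~\ref{pr:formula} adapts the composition of proximal maps found by
Jenatton, Mairal, Obozinski and Bach \cite{JMOB}; see also \cite{Yu}. Each of its
steps solves a secular equation, as in \cite{Gol}. Galois theory was applied to
geometric optimization by Bajaj \cite{Baj} and to nearest point problems by Duff
\cite{Duf}, and algebraic degrees of related problems were computed in
\cite{NR,DHOST}. Results for generic data cannot identify the special matrices
for which a formula exists. The main work below is to obtain an obstruction for
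\emph{every} family of matrices which violates our condition.

Section~2 contains the notation and the tools that we quote. The formulas and
the main theorem are proved in Section~3. In Section~4 we make the condition
explicit for commuting families and turn the formulas into a nearly linear
algorithm. Some open questions close the paper.

\section{Preliminaries}

We write $\ip xy=x^\top y$, also for vectors with entries in a field containing
$\R$; no conjugation is involved. The norm of real vectors is Euclidean, and $e$
is the vector of ones. Inequalities, quotients and the operations
$z^\pm=\max(\pm z,0)$ are taken componentwise. The metric projection onto a
closed convex set $C$ is $P_C$. For a closed convex cone $K$ with dual cone
$K^*$, Moreau's theorem \cite{Mor} gives $P_{K^*}(-y)=P_K(y)-y$.

\begin{definition}
Let $A=(A_1,\dots,A_p)$ be real matrices with $q$ columns. Put
$Q_i=A_i^\top A_i$ and $n_A(u)=(\|A_1u\|,\dots,\|A_pu\|)$. The
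\emph{generalized extended second order cone} of $A$ and its dual are
\[
L_A=\{(x,u)\in\R^p\times\R^q:\ x\ge n_A(u)\},\qquad M_A=L_A^*.
\]
\end{definition}

Projection formulas usually have several cases, and the next definition allows
for this.

\begin{definition}\label{def:rad}
A \emph{radical expression} is a finite sequence of instructions. Each produces
a coordinate of the input, a complex constant, the sum, difference, product or
quotient of two earlier numbers, or a $k$-th root of an earlier number. An
\emph{evaluation} is a choice of the roots for which no division by zero occurs.
A mapping $F$ is \emph{expressible by radicals} if there is a finite list of
radical expressions such that, at each point, some evaluation of one of them
produces all coordinates of $F$. If only $k=2$ is needed, then $F$ is
\emph{expressible by square roots}.
\end{definition}

Every algorithm which uses a bounded number of arithmetic operations, root
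extractions and comparisons provides such a list.

\begin{proposition}\label{pr:tower}
Let $F$ be continuous on a nonempty open subset of $\R^n$ and expressible by
radicals (square roots). Then, on some ball, the coordinates of $F$ are analytic
and lie in a field obtained from $\C(t_1,\dots,t_n)$ by successively adjoining
roots (square roots).
\end{proposition}

\begin{proof}
Call a set thick if it is dense in some ball. If a finite union is thick, then
so is one of its members. Fix at each point an evaluation which produces $F$. On
a thick set, the same expression is used and the coordinates of $F$ appear at
the same positions. Go through the instructions, shrinking the set and the ball
so that each number produced agrees on the set with an analytic function on the
ball. A divisor is not identically zero, so it has no zeros on a smaller ball. A
radicand is identically zero or has no zeros on a smaller ball. In the latter
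case the root has finitely many analytic branches there, and one of them is used
on a thick set. By continuity, the final functions agree with $F$ on the last
ball.
\end{proof}

By the Galois group of a finite field extension we mean that of its normal
closure. For an extension contained in a tower of roots this group is solvable,
and for one contained in a tower of square roots it is a $2$-group. Both
properties pass to subquotients, that is, to quotients of subgroups. We denote
the symmetric and alternating groups by $\mathfrak S_d$ and $\mathfrak A_d$.

We need the monodromy statement behind Harris's uniform position theorem
\cite{Har}, \cite[Chapter III, \S1]{ACGH}. We state it only for a rational curve
$t\mapsto(\pi_0(t):\dots:\pi_k(t))$.

\begin{theorem}\label{th:up}
Let $k\ge2$ and let $\pi_0,\dots,\pi_k\in\C[t]$ be linearly independent
polynomials without a common zero, whose ratios generate $\C(t)$. Let $d$ be
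their largest degree and let $\beta_1,\dots,\beta_k$ be indeterminates. Then
$\pi_0+\beta_1\pi_1+\dots+\beta_k\pi_k$ has $d$ simple roots, and its Galois
group over $\C(\beta_1,\dots,\beta_k)$ is $\mathfrak S_d$.
\end{theorem}

\section{Projection formulas for generalized extended second order cones}

We first derive the formulas, and then show that none exists when their
hypothesis fails. We begin by eliminating $x$.

\begin{proposition}\label{pr:opt}
Let $(z,w)\in\R^p\times\R^q$ and let $u$ be the minimizer of the strongly convex
function
\[
f(u)=\tfrac12\|u-w\|^2+\tfrac12\bigl\|[n_A(u)-z]^+\bigr\|^2 .
\]
Then
\begin{equation}\label{eq:proj}
\begin{aligned}
P_{L_A}(z,w)&=\bigl(z+[n_A(u)-z]^+,\,u\bigr),\\
P_{M_A}(-z,-w)&=\bigl([n_A(u)-z]^+,\,u-w\bigr).
\end{aligned}
\end{equation}
For any $u\in\R^q$ put $Z=\{i:A_iu=0\}$ and $S=\{i\notin Z:\|A_iu\|>z_i\}$. Then
$u$ minimizes $f$ if and only if there are vectors $y_i$ with $\|y_i\|\le z_i^-$
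such that
\begin{equation}\label{eq:opt}
w-u-\sum_{i\in S}\Bigl(1-\frac{z_i}{\|A_iu\|}\Bigr)Q_iu
=\sum_{i\in Z}A_i^\top y_i .
\end{equation}
\end{proposition}

\begin{proof}
For fixed $u$, the feasible $x$ nearest to $z$ is $z+[n_A(u)-z]^+$. This gives
the first formula, and Moreau's theorem gives the second. Equation
\eqref{eq:opt} is the condition $0\in\partial f(u)$.
\end{proof}

A \emph{pattern} is a pair $(W,S)$, where $W=\bigcap_{i\in Z}\ker A_i$ for some
set of indices $Z$, and $S$ is a set of indices $i$ with $A_i|_W\ne0$. For
$Z=\emptyset$ we take $W=\R^q$. A pattern defines the following operators on $W$:
\begin{equation}\label{eq:T}
H=P_W\Bigl(I+\sum_{i\in S}Q_i\Bigr)\Big|_W,\qquad
T_i=H^{-1}P_WQ_i|_W\quad(i\in S).
\end{equation}
The $T_i$ are self-adjoint and positive semidefinite for the scalar product
$\ip u{Hv}$, and $\ip u{HT_iu}=\|A_iu\|^2$ on $W$.

\begin{definition}
Two nonzero positive semidefinite operators $T,T'$ are \emph{compatible} if they
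are proportional or $TT'\in\R T\cup\R T'$. The family $A$ is \emph{admissible}
if, for every pattern, the operators $T_i$ of rank at least two are pairwise
compatible and each of them has at most two distinct positive eigenvalues.
\end{definition}

Taking adjoints shows that compatible operators commute. Admissibility consists
of finitely many conditions of linear algebra on the matrices $A_i$.

Suppose that $A$ is admissible. Let $u$ minimize $f$, and let $(W,S)$ be the
pattern given by the sets $Z,S$ of Proposition~\ref{pr:opt}. Put
$S_1=\{i\in S:\rank T_i=1\}$. For $i\in S_1$ choose $a_i\in W$ such that
$\|A_iv\|=|\ip{a_i}v|$ on $W$ and $\ip{a_i}u>0$. Among the other $T_i$ choose
one from each class of proportional operators. Renumber the chosen operators as
$T_1,\dots,T_m$ so that their ranks do not decrease and, among those of equal
rank, the ones with two positive eigenvalues come first. Let $E_{j\sigma}$ be
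the spectral projector of $T_j$ for the eigenvalue $\sigma$. Finally, put
$c_j=-\sum\kappa_iz_i$, where the sum is over the $i\in S$ with
$T_i=\kappa_i^2T_j$, $\kappa_i>0$.

\begin{proposition}\label{pr:formula}
With this notation, $u=v_m$, where
\begin{equation}\label{eq:rec}
v_0=H^{-1}\Bigl(P_Ww+\sum_{i\in S_1}z_ia_i\Bigr),\qquad
v_j=\Bigl(I+\frac{c_j}{\rho_j}T_j\Bigr)^{-1}v_{j-1},
\end{equation}
and $\rho_j$ is the unique solution of
\begin{equation}\label{eq:sec}
\sum_{\sigma>0}\frac{\|A_jE_{j\sigma}v_{j-1}\|^2}{(\rho+c_j\sigma)^2}=1
\end{equation}
for which all the numbers $\rho+c_j\sigma$ in the sum are positive. Clearing
denominators turns \eqref{eq:sec} into a monic equation of degree two or four.
\end{proposition}

\begin{proof}
Put $\lambda_j=c_j/\|A_ju\|$ and $B_j=I+\sum_{l=j+1}^m\lambda_lT_l$. Applying
$H^{-1}P_W$ to \eqref{eq:opt} gives $B_0u=v_0$. We have
$HB_j=P_W(I+\sum_{i\in S}\theta_iQ_i)|_W$, where each $\theta_i$ equals $1$ or
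$1-z_i/\|A_iu\|$ and is therefore positive. Hence all eigenvalues of $B_j$ are
positive.

We claim that $T_jT_l\in\R T_j$ for $j<l\le m$. Otherwise compatibility gives
$T_jT_l=\alpha T_l$ with $\alpha\ne0$, so $T_j$ acts as $\alpha I$ on the range
of $T_l$. Since $\rank T_j\le\rank T_l$, the ranges coincide and $T_j$ has only
one positive eigenvalue. By the chosen order, so does $T_l$. Then $T_j$ and $T_l$
are proportional, which is false.

Thus $T_jB_j=\beta_jT_j$, where $\beta_j$ is an eigenvalue of $B_j$ and so is
positive. Define $v_j=B_ju$ and $\rho_j=\|A_jv_j\|$. Then $v_m=u$ and
$T_jv_j=\beta_jT_ju$, whence $\rho_j=\beta_j\|A_ju\|>0$ and
\[
B_{j-1}=B_j+\lambda_jT_j=\Bigl(I+\frac{c_j}{\rho_j}T_j\Bigr)B_j .
\]
The operators $B_{j-1}$ and $B_j$ commute, so the factor in parentheses has
positive eigenvalues. This proves \eqref{eq:rec} and the inequalities
$\rho_j+c_j\sigma>0$. Substituting \eqref{eq:rec} into
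$\rho_j^2=\sum_{\sigma>0}\|A_jE_{j\sigma}v_j\|^2$ gives \eqref{eq:sec}. The left
side of \eqref{eq:sec} is strictly decreasing on the interval in question, which
proves uniqueness.
\end{proof}

For the converse we attach a group to one or two matrices. Let $m\in\{1,2\}$ and
let $T_1,\dots,T_m$ be nonzero real symmetric positive semidefinite $n\times n$
matrices. Consider the polynomial mapping $(u,\lambda)\mapsto(b,s)$ given by
\begin{equation}\label{eq:model}
b=u+\sum_{i=1}^m\lambda_iT_iu,\qquad
s_i=\lambda_i^2\ip u{T_iu}\quad(i=1,\dots,m).
\end{equation}
If $b^0\in\R^n$ and all $T_ib^0\ne0$, then the implicit function theorem gives an
analytic solution $u(b,c)$ of
\begin{equation}\label{eq:local}
u+\sum_{i=1}^m\frac{c_iT_iu}{\ip u{T_iu}^{1/2}}=b
\end{equation}
near $(b^0,0)$, with $u(b,0)=b$. It satisfies \eqref{eq:model} with
$\lambda_i=c_i\ip u{T_iu}^{-1/2}$ and $s_i=c_i^2$. Hence the image of
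\eqref{eq:model} contains an open subset of $\R^{n+m}$, and its $n+m$ components
are algebraically independent. Therefore $\C(u,\lambda)$ is a finite extension
of $\C(b,s)$. We denote its Galois group by $\G(T_1,\dots,T_m)$. This group does
not change when the $T_i$ are multiplied by positive numbers.

Call a solution of \eqref{eq:model} in a field containing $\C$ \emph{generic} if
the coordinates of $(b,s)$ are algebraically independent over $\C$. By counting
transcendence degrees, the coordinates of $(u,\lambda)$ are then independent as
well. Thus every generic solution gives a field extension isomorphic to the one
above. This will allow us to study the real minimizer by means of complex
solutions which lie far from it.

\begin{proposition}\label{pr:transfer}
Suppose that $P_{L_A}$ is expressible by radicals (square roots). Take one or
two of the operators $T_i$ of a pattern, written in a basis which is orthonormal
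for $\ip u{Hv}$. Then their group $\G$ is solvable (a $2$-group).
\end{proposition}

\begin{proof}
Let the pattern be $(W,S)$, let $Z$ define $W$, and number the chosen indices
$1,\dots,m$. Choose $b^0\in W$ with $A_ib^0\ne0$ for all $i\in S$. Let
$u=u(b,c)\in W$ solve \eqref{eq:local}, whose denominators are now $\|A_iu\|$.
On a small ball around $(b^0,0)$ the vector $u$ is bounded, $A_iu\ne0$ for
$i\in S$, and $\|A_iu\|>|c_i|$ for $i\le m$. For a constant $R$ put $w=Hb$ and
\[
z_i=-c_i\ \ (i\le m),\qquad z_i=0\ \ (i\in S,\ i>m),\qquad z_i=-R\ \ (i\in Z),
\]
and put $z_i=R$ for all other indices. Take $R$ larger than all $\|A_iu\|$ on the
ball. By \eqref{eq:local}, the left side of \eqref{eq:opt} is orthogonal to $W$,
and it is bounded independently of $R$. Since $W^\perp$ is the sum of the ranges
of the $A_i^\top$, $i\in Z$, it equals $\sum_{i\in Z}A_i^\top y_i$ with bounded
$y_i$. For large $R$, Proposition~\ref{pr:opt} shows that $u(b,c)$ is the second
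component of $P_{L_A}(z,w)$.

Since $(z,w)$ is an affine function of $(b,c)$, both $u$ and
$\lambda_i=c_i/\|A_iu\|$ are expressible by radicals (square roots). By
Proposition~\ref{pr:tower} they lie in a tower of roots (square roots) over
$\C(b,c)$, and hence over $\C(b,s)$, where $s_i=c_i^2$. They form a generic
solution of \eqref{eq:model}, and the assertion follows.
\end{proof}

\begin{proposition}\label{pr:one}
If $T$ has exactly $k\ge2$ distinct positive eigenvalues, then $\G(T)$ contains
$\mathfrak A_{2k}$.
\end{proposition}

\begin{proof}
Let $T=\sum_{j=1}^k\sigma_jE_j$ be the spectral decomposition. Put $t=1/\lambda$
and $\beta_j=\sigma_j\ip b{E_jb}/s$. The $\beta_j$ are algebraically
independent. Eliminating $u$ from \eqref{eq:model} gives
$\C(u,\lambda)=\C(b,s,t)$ and
\[
\sum_{j=1}^k\frac{\beta_j}{(t+\sigma_j)^2}=1 .
\]
The polynomials $\pi_0=\prod_j(t+\sigma_j)^2$ and $\pi_j=-\pi_0/(t+\sigma_j)^2$
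are linearly independent and have no common zero, and $\pi_0/\pi_1-\pi_0/\pi_2$
has degree one. By Theorem~\ref{th:up}, the equation has the group
$\mathfrak S_{2k}$ over $\C(\beta)$. Write $b$ in an orthonormal eigenbasis of
$T$. Then $\C(b,s)$ arises from a purely transcendental extension of $\C(\beta)$
by adjoining square roots of $k$ of its elements, namely one coordinate of each
$E_jb$. So $\G(T)$ is a normal subgroup of $\mathfrak S_{2k}$ with abelian
quotient.
\end{proof}

For two matrices we shall not compute the whole group. We shall find a quintic
in a power series solution and use the next proposition.

\begin{proposition}\label{pr:series}
Let $\K\supset\C$ be a field with algebraic closure $\overline\K$. Suppose that
\eqref{eq:model} has a generic solution with entries in $\overline\K[[\eps]]$
such that the entries of $b$ and $s$ lie in $\K[\eps]$. If $t$ is a coefficient
of the series $\lambda_1$, then the Galois group of $\K(t)/\K$ is a subquotient
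of $\G(T_1,\dots,T_m)$.
\end{proposition}

\begin{proof}
The group $\Gamma=\Aut(\overline\K/\K)$ acts on $\overline\K((\eps))$
coefficientwise and fixes $F=\C(b,s)$. The series $\gamma\lambda_1$,
$\gamma\in\Gamma$, are therefore roots of the minimal polynomial of $\lambda_1$
over $F$. The field $N$ which they generate over $F$ embeds in the normal closure
of $\C(u,\lambda)/F$, so $\Aut(N/F)$ is a subquotient of $\G$. The kernel of
$\Gamma\to\Aut(N/F)$ fixes every conjugate of $t$. Hence the Galois group of
$\K(t)/\K$ is a quotient of the image of $\Gamma$.
\end{proof}

The series will start at a complex point supplied by incompatibility.

\begin{proposition}\label{pr:point}
Let $T_1,T_2$ be incompatible and of rank at least two.
\begin{enumerate}
\item If both are orthogonal projectors, then there is $u\in\C^n$ with
\[
\ip u{T_1u}=\ip u{T_2u}=0,\qquad\ip{T_1u}{T_2u}\ne0 .
\]
\item Let $T_2=\sigma E+\sigma'E'$ be a spectral decomposition with distinct
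$\sigma,\sigma'>0$. Put $a=\ip u{Eu}$, $a'=\ip u{E'u}$ and $\xi=a'Eu-aE'u$. Then
there is $u\in\C^n$ with $\ip u{T_1u}=0$ and
\begin{equation}\label{eq:five}
a\,a'\,(a+a')\,(\sigma a+\sigma'a')\,\ip\xi{T_1u}\ne0 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1. The ranges of $T_1,T_2$ are not orthogonal and neither contains the other. So
the largest cosine $\gamma_1$ of their principal angles is positive, and the
smallest cosine $\gamma_2\ge0$ is less than one. There are at least two
principal angles. The singular value decomposition gives orthonormal pairs
$x_1,x_2$ and $y_1,y_2$ in the respective ranges with $T_2x_k=\gamma_ky_k$ and
$T_1y_k=\gamma_kx_k$. Take
\[
u=\frac{x_1+y_1}{1+\gamma_1}+\mathrm i\,\frac{x_2-y_2}{1-\gamma_2}.
\]
Then $T_1u=x_1+\mathrm ix_2$ and $T_2u=y_1-\mathrm iy_2$. Thus
$\ip u{T_ju}=\ip{T_ju}{T_ju}=0$ and $\ip{T_1u}{T_2u}=\gamma_1+\gamma_2>0$.

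2. The polynomial $\psi(u)=\ip u{T_1u}$ is irreducible over $\R$, since its real
zeros form a subspace of codimension at least two. Suppose that the required
point does not exist. By the Nullstellensatz, $\psi$ divides a power of the
product in \eqref{eq:five}. All these polynomials are real, so $\psi$ divides
one of the five factors. If it divides one of the first four, then $T_1$ is
proportional to $E$, $E'$, $E+E'$ or $T_2$, and is compatible with $T_2$. Hence
$\psi$ divides $\ip\xi{T_1u}$.

Fix real unit vectors $x,y$ in the ranges of $E,E'$ and a real $v\in\ker T_2$.
Put $u=t_1x+t_2y+v$, $h(t_1,t_2)=\psi(u)$ and $D=t_2\partial_1-t_1\partial_2$.
Then $2\ip\xi{T_1u}=t_1t_2Dh$, and this polynomial is a multiple of $h$. If $t_1$
divides $h$, then $\psi(u-Eu)=0$. If $t_2$ divides $h$, then $\psi(u-E'u)=0$.
Otherwise $h\ne0$ divides $Dh$, and comparing degrees gives $Dh=\kappa h$ with
$\kappa\in\R$. The integral of $Dh$ over each circle centred at the origin is
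zero, and $h\ge0$. Hence $\kappa=0$.

It follows that $\psi(u-Eu)\,\psi(u-E'u)\,\ip\xi{T_1u}$ vanishes on $\R^n$, so
one of these three polynomials is zero. In the first two cases $T_1=T_1E$ or
$T_1=T_1E'$, and $T_1T_2\in\R T_1$. In the third case $Dh=0$, so
$h=\alpha(t_1^2+t_2^2)+\text{const}$, for every choice of $x,y,v$. This means
that
\[
\psi(x)=\psi(y),\qquad\ip x{T_1y}=\ip x{T_1v}=\ip y{T_1v}=0
\]
for all these choices. Hence $\alpha$ does not depend on them,
$T_1(E+E')=\alpha(E+E')$, and $T_1T_2=\alpha T_2$. Each case contradicts
incompatibility.
\end{proof}

\begin{proposition}\label{pr:two}
Let $T_1,T_2$ be incompatible, each of rank at least two and with at most two
distinct positive eigenvalues. Then $\mathfrak S_5$ is a subquotient of
$\G(T_1,T_2)$.
\end{proposition}

\begin{proof}
Let $\K=\C(\beta_1,\beta_2,\eta,\zeta)$, where $\beta_1,\beta_2$,
$\eta=(\eta_1,\dots,\eta_n)$ and $\zeta=(\zeta_1,\zeta_2)$ are indeterminates. In
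both cases below, $(b,s)$ is an invertible affine function of $(\eta,\zeta)$ over
$\C(\beta_1,\beta_2,\eps)$. Every solution of \eqref{eq:model} with these data
is therefore generic. We put $u=(I+\lambda_1T_1+\lambda_2T_2)^{-1}b$, so that
only the two equations for $s_1,s_2$ remain.

\emph{Case 1: each $T_i$ has one positive eigenvalue.} We may assume that both
are projectors. Take $u_0$ from item 1 of Proposition~\ref{pr:point} and put
$g=\ip{T_1u_0}{T_2u_0}\ne0$. With unknowns $t,r$, set
\begin{gather*}
b=u_0+\eps(\beta_1T_1u_0+T_2u_0)+\eps^2\eta,\qquad\lambda=(\eps t,\eps r),\\
s_1=2g\eps^3(1+\eps\zeta_1),\qquad s_2=2g\eps^3(\beta_2+\eps\zeta_2).
\end{gather*}
Then $u=u_0+\eps(\beta_1-t)T_1u_0+\eps(1-r)T_2u_0+O(\eps^2)$, and so
\[
\ip u{T_1u}=2g\eps(1-r)+O(\eps^2),\qquad
\ip u{T_2u}=2g\eps(\beta_1-t)+O(\eps^2).
\]
After division by $2g\eps^3$, the two equations reduce modulo $\eps$ to
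$t^2(1-r)=1$ and $r^2(\beta_1-t)=\beta_2$. Eliminating $r$ gives
\begin{equation}\label{eq:q1}
t(t^2-1)^2-\beta_1(t^2-1)^2+\beta_2t^4=0 .
\end{equation}

\emph{Case 2: one of the matrices, say $T_2$, has two positive eigenvalues.}
Take $u_0$ from item 2 of Proposition~\ref{pr:point}, evaluate $a,a',\xi$ at
$u_0$, and define the nonzero numbers
\[
\mu=-\frac{\sigma a+\sigma'a'}{\sigma\sigma'(a+a')},\qquad
\chi=\frac{\sigma\sigma'(a+a')}{\sigma'-\sigma}.
\]
Then $\delta:=1+\mu\sigma=\sigma a/\chi$ and
$\delta':=1+\mu\sigma'=-\sigma'a'/\chi$ are nonzero, and
\[
(I+\mu T_2)^{-1}T_2u_0=\frac{\chi}{aa'}\,\xi .
\]
Put $b_0=(I+\mu T_2)u_0$. For the moment take $b=b_0$, and regard
$\psi_i=\ip u{T_iu}$ and $\phi=\lambda_2^2\psi_2$ as functions of $\lambda$. At
$\lambda=(0,\mu)$ we have $u=u_0$, $\psi_1=0$ and
\[
\partial_2\psi_1=\partial_1\psi_2
=-2\ip{T_1u_0}{(I+\mu T_2)^{-1}T_2u_0}=:g\ne0 .
\]
Furthermore,
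\begin{align*}
\phi(0,\lambda_2)&=\lambda_2^2\Bigl(\frac{\sigma a\delta^2}{(1+\lambda_2\sigma)^2}
+\frac{\sigma'a'\delta'^2}{(1+\lambda_2\sigma')^2}\Bigr),\\
\partial_2\phi(0,\lambda_2)&=2\lambda_2\chi\Bigl(\frac{\delta^3}{(1+\lambda_2\sigma)^3}
-\frac{\delta'^3}{(1+\lambda_2\sigma')^3}\Bigr).
\end{align*}
Hence $\partial_2\phi(0,\mu)=0$, while
$h:=\frac12\partial_2^2\phi(0,\mu)=3\mu\chi(\sigma'-\sigma)/(\delta\delta')\ne0$.
Now set
\begin{gather*}
b=b_0+\eps^3\eta,\qquad\lambda=(\eps^2\beta_2t,\ \mu+\eps r),\\
s_1=g\beta_2^2\eps^5(1+\eps\zeta_1),\qquad
s_2=\phi(0,\mu)+\eps^2(\beta_1+\eps\zeta_2).
\end{gather*}
Taylor's formula gives
\begin{align*}
\lambda_1^2\ip u{T_1u}&=g\beta_2^2\eps^5t^2r+O(\eps^6),\\
\lambda_2^2\ip u{T_2u}&=\phi(0,\mu)+\eps^2(hr^2+\mu^2g\beta_2t)+O(\eps^3).
\end{align*}
After cancellation, the two equations reduce modulo $\eps$ to $t^2r=1$ and
$hr^2+\mu^2g\beta_2t=\beta_1$. Eliminating $r$ gives
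\begin{equation}\label{eq:q2}
h-\beta_1t^4+\mu^2g\beta_2t^5=0 .
\end{equation}

By Theorem~\ref{th:up}, each of \eqref{eq:q1} and \eqref{eq:q2} has simple roots
and the group $\mathfrak S_5$ over $\C(\beta_1,\beta_2)$, hence also over $\K$.
The roots are nonzero. In each case the first reduced equation is linear in $r$
with a nonzero coefficient, so a simple root gives a solution of the reduced
system with nonsingular Jacobian. By the formal implicit function theorem, it
lifts to a solution $t,r\in\overline\K[[\eps]]$ of the full system.
Proposition~\ref{pr:series}, applied to the leading coefficient of $\lambda_1$,
completes the proof.
\end{proof}

These propositions combine into our main result. By \eqref{eq:proj}, it is
enough to give the vector $u$, and the theorem holds equally for $M_A$.

\begin{theorem}\label{th:main}
Let $A_1,\dots,A_p$ be arbitrary real matrices with $q$ columns.
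\begin{enumerate}
\item $P_{L_A}$ is expressible by radicals if and only if $A$ is admissible. In
this case it is given by \eqref{eq:proj}, \eqref{eq:rec} and \eqref{eq:sec},
which involve at most $p$ successive equations of degree two or four.
\item $P_{L_A}$ is expressible by square roots if and only if every $Q_i$ of rank
at least two is a multiple of an orthogonal projector and satisfies
\[
Q_j\in\R Q_i\quad\text{or}\quad Q_iQ_j=0\qquad\text{for every }j .
\]
In this case let $V$ be the range of such a $Q_i$. Number the nonzero matrices
proportional to it as $Q_j=\kappa_j^2P_V$, $j=1,\dots,\ell$, with $\kappa_j>0$
and $z_1/\kappa_1\le\dots\le z_\ell/\kappa_\ell$. Then $P_Vu=0$ if $P_Vw=0$, and
otherwise
\begin{equation}\label{eq:min}
P_Vu=r\,\frac{P_Vw}{\|P_Vw\|},\qquad
r=\Biggl[\,\min_{0\le k\le\ell}
\frac{\|P_Vw\|+\sum_{j\le k}\kappa_jz_j}{1+\sum_{j\le k}\kappa_j^2}\Biggr]^+ .
\end{equation}
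The component of $u$ orthogonal to all these ranges is piecewise linear in
$(z,w)$.
\item If $P_{L_A}$ is expressible by radicals, then the matrices $Q_i$ of rank at
least two commute with each other.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $A$ be admissible. There are finitely many patterns and finitely many
choices of the signs of the $a_i$, and equations of degree at most four are
solvable by radicals. So Proposition~\ref{pr:formula} gives a finite list as in
Definition~\ref{def:rad}. Among the real candidates which it produces, $u$ is
the one with the least value of $f$.

Conversely, let $P_{L_A}$ be expressible by radicals and fix a pattern. The group
$\mathfrak A_{2k}$ is not solvable for $k\ge3$. By Propositions
\ref{pr:transfer} and \ref{pr:one}, each $T_i$ has at most two distinct positive
eigenvalues. Since $\mathfrak S_5$ is not solvable, Propositions
\ref{pr:transfer} and \ref{pr:two} show that the $T_i$ of rank at least two are
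pairwise compatible.

3. Let $Q_i,Q_j$ have rank at least two, $i\ne j$, and use the pattern
$(\R^q,\{i,j\})$. By item 1, $T_i$ and $T_j$ commute. Since $H^{-1}=I-T_i-T_j$,
so do $Q_i=HT_i$ and $Q_j=HT_j$.

2. Let $P_{L_A}$ be expressible by square roots. For $k\ge2$ the group
$\mathfrak A_{2k}$ is not a $2$-group. Hence, in every pattern, each $T_i$ has a
single positive eigenvalue. Let $\rank Q_i\ge2$. The pattern $(\R^q,\{i\})$ shows
that $Q_i$ is a multiple of an orthogonal projector $E$. Let $j\ne i$ and
$Q_j\ne0$, and use the pattern $(\R^q,\{i,j\})$. The equation $T_iv=\tau v$
reads $(1-\tau)Q_iv=\tau(I+Q_j)v$. Thus $(I+Q_j)^{-1}E$ has a single positive
eigenvalue, that is, $E(I+Q_j)^{-1}E\in\R E$. Whatever its rank, $Q_j$ is a
multiple of an orthogonal projector $E'$, and $(I+Q_j)^{-1}=I-\theta E'$ with
$\theta>0$. Therefore $EE'E\in\R E$. If $E'$ has rank one, then $EE'E=0$, and so
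$EE'=0$. Otherwise $EE'$ is a projector by item 3, so $EE'\in\{0,E\}$, and by
symmetry $EE'\in\{0,E'\}$. Hence $EE'=0$ or $E=E'$.

Conversely, suppose that the condition holds. Then $f$ is a sum of separate
functions of the components of $u$ in the mutually orthogonal spaces $V$ and in
their common orthogonal complement. Only matrices of rank at most one act on the
complement. There we are projecting onto a polyhedral cone, and such a projection
is piecewise linear. On $V$ the penalty is a nondecreasing function of
$r=\|P_Vu\|$. Hence $P_Vu$ is a nonnegative multiple of $P_Vw$, and $r$ minimizes
on $[0,\infty)$ a convex function with derivative
\[
r-\|P_Vw\|+\sum_{j=1}^\ell\kappa_j(\kappa_jr-z_j)^+
=\max_{0\le k\le\ell}\Bigl(r-\|P_Vw\|+\sum_{j\le k}\kappa_j(\kappa_jr-z_j)\Bigr).
\]
The zero of a maximum of increasing affine functions is the least of their
zeros. This gives \eqref{eq:min}.
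\end{proof}

The next two remarks recover the projections of \cite{FN} and \cite{FGN}.

\begin{remark}
Let $A_i=I$ for all $i$, and let $z_{(1)}\le\dots\le z_{(p)}$ be the coordinates
of $z$ in increasing order. Then
\[
P_L(z,w)=\Bigl(z+[re-z]^+,\ r\frac w{\|w\|}\Bigr),\qquad
r=\Bigl[\min_{0\le k\le p}\frac{\|w\|+z_{(1)}+\dots+z_{(k)}}{k+1}\Bigr]^+,
\]
where the second component is $0$ if $w=0$. The three cases of
\cite[Theorem 2]{FN} are $r=\|w\|$, $r=0$ and $0<r<\|w\|$. In the last one the
root of \eqref{eq:FN} is $\lambda=\|w\|/r-1$.
\end{remark}

\begin{remark}
Let $C\subset\R^p$ be defined by any set of inequalities $x_i\ge x_j$ between
indices with $A_i=A_j$, and let $K=L_A\cap(C\times\R^q)$. Then
\[
P_K(z,w)=P_{L_A}(P_C(z),w).
\]
Indeed, put $\hat z=P_C(z)$ and $(x,u)=P_{L_A}(\hat z,w)$. Since
$x_i=\max(\hat z_i,\|A_iu\|)$, we have $x\in C$, and every inequality which is
tight at $\hat z$ is tight at $x$. So $z-\hat z$ is normal to $C$ at $x$, and
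$(z,w)-(x,u)$ is a sum of normals to $C\times\R^q$ and to $L_A$. Thus all our
formulas extend to these ordered cones after one isotonic regression. The cone of
\cite{FGN} is the case of a chain with $A_i=I$.
\end{remark}

\section{Exact methods for projecting}

Proposition~\ref{pr:formula} needs the pattern of the solution, and trying all
patterns is expensive. We now avoid this search when the $Q_i$ commute. By item 3
of Theorem~\ref{th:main}, this covers every admissible family without matrices
of rank one.

After an orthogonal change of coordinates we have $Q_i=\diag(d^i)$ with
$d^i\ge0$. Let $U_i\subset\{1,\dots,q\}$ be the support of $d^i$. Zero matrices
can be discarded. If the coordinates split into two nonempty sets such that each
$U_i$ lies in one of them, then $L_A$ is an orthogonal product and its factors
can be treated separately. \emph{We therefore assume in this section that the
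$Q_i$ are diagonal and nonzero, and that no such splitting exists.}

\subsection{The admissible families}

For a set of indices $S$ put $h^S=e+\sum_{i\in S}d^i$. We call $A$ a
\emph{two-level family} if there are a partition of the indices into sets
$I_0\ne\emptyset$ and $J$, and a vector $d$ with positive coordinates, such that
\begin{enumerate}
\item[(i)] $d^i=\kappa_i^2d$ with $\kappa_i>0$, for $i\in I_0$;
\item[(ii)] $(e+d^j)/d$ is constant on $U_j$, for $j\in J$;
\item[(iii)] for distinct $j,l\in J$, either $U_j\cap U_l=\emptyset$, or
$U_j=U_l$ and both $d^j$ and $d^l$ are constant on this set;
\item[(iv)] $h^S/d$ takes at most two values, for every $S\subset J$.
\end{enumerate}
We call $A$ \emph{exceptional} if $p=3$ and the coordinates split into two
nonempty sets on which, after renumbering, the $d^i$ take the constant values
\[
d^1=(\alpha,\beta),\qquad d^2=\gamma(1+\alpha,1+\beta),\qquad
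d^3=\Bigl((1+\gamma)\frac{\alpha-\beta}\beta,\ 0\Bigr),
\]
where $\alpha>\beta>0$ and $\gamma>0$.

\begin{proposition}\label{pr:list}
$P_{L_A}$ is expressible by radicals if and only if $A$ is a two-level family or
is exceptional.
\end{proposition}

\begin{proof}
Every $W$ is a coordinate subspace, and $T_i$ is the restriction of
$\diag(d^i/h^S)$ to it. The conditions for admissibility pass to such
restrictions, and diagonal operators of rank one satisfy them automatically. So
$A$ is admissible if and only if, for all $S$ and all $i,j\in S$,
\begin{enumerate}
\item[(a)] $d^i/h^S$ takes at most two values on $U_i$;
\item[(b)] $d^i$ and $d^j$ are proportional, or $d^i/h^S$ is constant on $U_j$,
or $d^j/h^S$ is constant on $U_i$.
\end{enumerate}

Let $A$ be a two-level family. By (i) and (iv), $h^S/d$ takes at most two values
for every $S$, which is (a) for $i\in I_0$. In particular $d$ takes at most two
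values. For $j\in S\cap J$, conditions (i)--(iii) show that $h^S/d$ is constant
on $U_j$. This gives (b) for $i\in I_0$, $j\in J$. It also gives (a) for $j$,
because by (ii) the value of $d^j$ at a point of $U_j$ is determined by that of
$d$. The remaining pairs are proportional or have disjoint supports. For an
exceptional family, (a) is clear, and so is (b) for pairs containing the index
$3$. For the pair $1,2$, note that $h^{\{1,2\}}$ is proportional to $d^2$ and
$h^{\{1,2,3\}}$ is proportional to $d^1$.

Conversely, assume (a) and (b). By (b), any two supports are disjoint or nested.
Since there is no splitting, the set $F$ of indices with full support is not
empty.

Suppose first that all $d^i$, $i\in F$, are multiples of one positive vector $d$.
Put $I_0=F$, let $J$ be its complement and fix $i\in F$. If $j\in J$ and
$S\supset\{i,j\}$, then (b) can hold only if $h^S/d$ is constant on $U_j$. Taking
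$S=\{i,j\}$ gives (ii). Taking $S=\{i,j,l\}$ then shows that $d^l/d$ is constant
on $U_j$ for $l\in J\setminus\{j\}$. If $U_l$ meets $U_j$, it follows that
$U_l\supset U_j$. By symmetry $U_l=U_j$ and $d^j/d$ is constant there. With (ii),
this makes $d$, $d^j$ and $d^l$ constant on $U_j$, which proves (iii). Condition
(a) for $S\cup\{i\}$ gives (iv).

Suppose now that $1,2\in F$ and that $d^1,d^2$ are not proportional. By (b),
\begin{equation}\label{eq:either}
h^S\text{ is proportional to }d^1\text{ or to }d^2
\quad\text{whenever }S\supset\{1,2\}.
\end{equation}
Taking $S=\{1,2\}$, we may assume that $d^2=\gamma(e+d^1)$ with $\gamma>0$. Then
$d^1$ is not constant, and by (a) for $S=\{1\}$ it takes exactly two values
$\alpha>\beta$. By \eqref{eq:either}, every $d^l$ is a linear combination of
$d^1$ and $d^2$. We may thus regard all these vectors as points of $\R^2_+$, with
$d^1=(\alpha,\beta)$. The slope of $d^1$ is smaller than that of $d^2$.

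If every $d^l$ with $l>2$ is proportional to $d^2$, then $A$ is a two-level
family with $J=\{1\}$ and $d=d^2$. Otherwise we may assume that $d^3$ is not
proportional to $d^2$. By \eqref{eq:either}, $h^{\{1,2,3\}}$ is then proportional
to $d^1$, so $d^3$ has a smaller slope than $d^1$. Condition (b) for the pair
$2,3$ and $S=\{1,2,3\}$ excludes $3\in F$. Hence the second value of $d^3$ is
zero, and the proportionality determines the first value as stated. If there were
a fourth index, then in the same way $d^4$ would be proportional to $d^2$ or have
a smaller slope than $d^1$. The slope of $h^{\{1,2,3,4\}}$ would lie strictly
between those of $d^1$ and $d^2$, or below both. This contradicts
\eqref{eq:either}, so $A$ is exceptional.
\end{proof}

\begin{remark}
Split $u$ into $k\ge2$ nonempty blocks $u^1,\dots,u^k$. The cone
\[
\{(x,y,u):\ x\ge\|u\|e,\ \ y_j\ge\|u^j\|,\ j=1,\dots,k\}
\]
comes from a two-level family. Its projection is expressible by radicals but not
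by square roots. For the cone $x\ge\|Bu\|e$ with $B\ne0$, square roots suffice
exactly when $B$ has one distinct nonzero singular value, and radicals suffice
exactly when it has at most two. The cone \eqref{eq:chain} violates (a), since
$h^{\{1,2,3\}}=(4,3,2)$. Thus nested supports, which are enough for the proximal
formula of \cite{JMOB}, are not enough for projecting onto a cone.
\end{remark}

\subsection{Finding the pattern}

We count as one operation an arithmetic operation, a comparison, or the solution
of a polynomial equation of degree at most four. The description of the family
in Proposition~\ref{pr:list} is taken as given.

\begin{proposition}
If $P_{L_A}$ is expressible by radicals, then $P_{L_A}(z,w)$ can be computed
exactly in $O((p+q)\log2p)$ operations. The implied constant is absolute.
\end{proposition}

\begin{proof}
An exceptional family has a bounded number of patterns, and each is tried in
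$O(q)$ operations. Let $A$ be a two-level family and let $u_*$ minimize $f$. We
give a procedure which returns $u_*$ if $u_*\ne0$. This suffices: we output $0$
if the procedure breaks down or if its result does not improve on $f(0)$.

Let $f_0$ be obtained from $f$ by deleting the terms with $i\in I_0$, and put
$D=\diag(d)$. For $\nu\ge0$ let $u(\nu)$ minimize $f_0(u)+\frac\nu2\ip u{Du}$,
and put
\[
R(\nu)=\ip{u(\nu)}{Du(\nu)}^{1/2},\qquad
g(r)=\sum_{i\in I_0}\kappa_i(\kappa_ir-z_i)^+ .
\]
Comparing the optimality conditions gives $u_*=u(\nu_*)$ for some $\nu_*\ge0$
which solves
\begin{equation}\label{eq:nu}
\nu R(\nu)=g(R(\nu)).
\end{equation}
For the cone $L$ this is equivalent to \eqref{eq:FN}.

\emph{Step 1: monotonicity.} The equality $u(\nu)=0$ means $0\in\partial f_0(0)$,
which does not depend on $\nu$. So $u(\nu)\ne0$ for all $\nu$. Let $\nu<\nu'$,
with corresponding $u,u',R,R'$. The derivative of $t\mapsto f_0(tu)$ at $t=1$ is
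$-\nu R^2$, and likewise for $u'$, so $u\ne u'$. Strong convexity of $f_0$ and
the Cauchy--Schwarz inequality give
\[
0<\|u-u'\|^2\le\ip{\nu'Du'-\nu Du}{u-u'}\le(R-R')(\nu'R'-\nu R).
\]
The last two factors cannot both be negative. Thus $R(\nu)$ is strictly
decreasing and $\nu R(\nu)$ is strictly increasing. By \eqref{eq:nu},
\begin{equation}\label{eq:test1}
\nu_*<\nu\iff\nu R(\nu)>g(R(\nu)).
\end{equation}
Also, for $r>0$ and $\nu=g(r)/r$,
\begin{equation}\label{eq:test2}
R(\nu_*)>r\iff R(\nu)>r .
\end{equation}
Indeed, $R(\nu_*)>r\ge R(\nu)$ would give $\nu>\nu_*$ and
$g(r)\ge\nu R(\nu)>g(R(\nu_*))\ge g(r)$. If $R(\nu)>r\ge R(\nu_*)$, the same
chain holds with the inequalities reversed.

\emph{Step 2: evaluating $u(\nu)$.} Call the distinct sets $U_j$, $j\in J$,
blocks. They are disjoint, and outside them $u_k(\nu)=w_k/(1+\nu d_k)$. By (iii),
the indices $j$ belonging to a block $U$ satisfy $d^j=\kappa_j^2a$ with
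$\kappa_j>0$ and a common vector $a$. Put
$g_U(r)=\sum_j\kappa_j(\kappa_jr-z_j)^+$, summed over these indices. By the
optimality conditions, $u(\nu)$ vanishes on $U$ exactly when
$\sum_{k\in U}w_k^2/a_k\le g_U(0)^2$. This test does not involve $\nu$, and it
determines the set $Z$ of $u_*$. On every other block,
\[
u_k(\nu)=\frac{rw_k}{(1+\nu d_k)r+a_kg_U(r)},
\]
where $r=(\sum_{k\in U}a_ku_k(\nu)^2)^{1/2}>0$ solves
\[
\Theta_U(\nu,r):=\sum_{k\in U}
\frac{a_kw_k^2}{\bigl((1+\nu d_k)r+a_kg_U(r)\bigr)^2}=1 .
\]
The function $\Theta_U$ is strictly decreasing in each variable. By (ii) and
(iv), the pair $(d_k,a_k)$ takes at most two values on $U$, so $\Theta_U$ can be
collected once into at most two fractions.

For an index $j$ of this block, $\|A_ju(\nu)\|>z_j$ holds exactly when $z_j\le0$
or $\Theta_U(\nu,z_j/\kappa_j)>1$. This condition has the form $\nu<\nu_j$, where
$\nu_j$ is $0$, $\infty$, or a root of an equation of degree at most four. The
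values $g_U(z_j/\kappa_j)$ are obtained by sorting and forming partial sums. So
all the $\nu_j$ are found and sorted in $O(q+p\log2p)$ operations. For a given
$\nu$, they identify the affine piece of each $g_U$ which contains the solution
$r$. On that piece, $\Theta_U(\nu,r)=1$ has degree at most four. Hence $u(\nu)$
and $R(\nu)$ cost $O(p+q)$ operations.

\emph{Step 3: the pattern of $u_*$.} A binary search among the finite $\nu_j$,
using \eqref{eq:test1}, determines $S\cap J$. An index $i\in I_0$ belongs to $S$
exactly when $R(\nu_*)>z_i/\kappa_i$. So a binary search among the positive
numbers $z_i/\kappa_i$, using \eqref{eq:test2}, determines $S\cap I_0$. The two
searches need $O(\log2p)$ evaluations of $R$. The signs of the vectors $a_i$ in
\eqref{eq:rec} are known, since each nonzero coordinate of $u_*$ has the sign of
the corresponding coordinate of $w$. Finally, \eqref{eq:rec} has at most one step
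for each block, acting on that block only, and one step for $I_0$. These steps
give $u_*$ in $O(p+q)$ further operations.
\end{proof}

\section*{Final remarks}

Theorem~\ref{th:main} shows how special the cone of N\'emeth and Zhang is. Apart
from polyhedral factors, weights and orthogonal products, it is the only cone
$L_A$ whose projection needs nothing beyond square roots. Quartic equations reach
a larger class, and radicals of higher order add nothing to it. For every other
cone $L_A$, no bounded number of arithmetic operations, root extractions and
comparisons computes the projection.

Theorem~\ref{th:main} holds for all matrices, but the list and the operation count
of Section~4 require commutativity. Admissible families with matrices of rank one
need not commute. For example, one matrix of rank two together with any matrices
of rank one is always admissible. For noncommuting families the definition of
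admissibility may involve exponentially many patterns, and we do not know whether
it can be tested in polynomial time. Our operation count assumes exact
arithmetic; the behaviour of the formulas in floating point arithmetic remains to
be studied.

\end{document}
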